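# Parallel Complexity of Barrier Updates for $\mathscr P_*(\kappa)$-HLCP: Large Updates Are P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel functions are designed to make a large update of the barrier parameter cheap. We prove a limit on this aim for every method whose iterations are computable in the parallel class NC, as linear solves are. Consider a $\mathscr P_*(\kappa)$-horizontal linear complementarity problem of order $n$, with $0\le\kappa\le n$, and a point on its central path. One damped Newton step removes a fraction $1/(4\sqrt{(1+\kappa)n})$ of the gap. We show that removing a fraction $n^{\delta}/\sqrt{(1+\kappa)n}$ is P-hard for every fixed $0<\delta<1/2$. In particular, halving the gap is P-hard already for linear optimization. Unless P = NC, no such method has an iteration bound polylogarithmic in $n/\varepsilon$. The sharp exponent $1/2$ concerns the progress guaranteed from a given center, not the total iteration count. The main step is a reduction of polynomial size showing that linear optimization, and the value of a matrix game, remain P-complete at inverse polynomial accuracy.

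**Keywords** $\mathscr P_*(\kappa)$-horizontal linear complementarity problem, interior-point methods, large-update method, P-completeness, matrix games.

**AMS 2010 subject classifications** 90C51, 90C33, 90C05, 68Q17

## 1. Introduction

Given real $n\times n$ matrices $M,N$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $z,w$ with

$$-Mz+Nw=q,\qquad z,w\ge0,\qquad z^Tw=0. \tag{1.1}$$

Following Kojima et al. [11], the pair $[M,N]$ is called $\mathscr P_*(\kappa)$ if

$$-Mz+Nw=0\ \Rightarrow\ (1+4\kappa)\sum_{z_iw_i>0}z_iw_i+\sum_{z_iw_i<0}z_iw_i\ge0. \tag{1.2}$$

The case $\kappa=0$ contains linear optimization (LO) and convex quadratic optimization. Interior-point methods (IPMs) reduce the gap $z^Tw$ by a factor of about $1-\theta$ at each barrier update. Large-update methods take $\theta$ constant, and their cost is governed by the number of Newton steps that one update needs.

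In 1991, Kojima et al. [11] obtained the bound $O((1+\kappa)\sqrt n\log\frac n\varepsilon)$. In 2002 and 2004, Peng et al. [19] and Bai et al. [2] used kernel functions to bring large-update methods for LO within a factor $\log n$ of this bound. In 2010, Lesaja and Roos [14] extended that analysis to $\mathscr P_*(\kappa)$ problems. In 2025, Mokrani et al. [18] proposed a kernel with quadratic, entropic and power terms. In their experiments its iteration count hardly changes when $n$ is doubled. In 2026, Ma et al. [16] showed that $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps reduce the gap by a constant factor.

All these bounds contain a power of $n$. Could a better kernel, barrier or search direction remove it? Two kinds of negative results are known, and neither settles the question.

- **Geometric bounds.** The lower bounds of Todd and Ye [24], Deza et al. [4] and Allamigeon et al. [1] concern particular directions or families of paths.
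- **P-completeness.** LO is P-complete [5], and so are certain approximate versions [17, 21] and packing problems [25]. These reductions require exact feasibility or exact optimality. The usual constraint $x_3\ge x_1+x_2-1$ for an AND gate can double an error, so a circuit of depth $T$ calls for accuracy about $2^{-T}$. Hardness of this kind is compatible with an IPM that needs only $O(\log\frac n\varepsilon)$ iterations.

This paper shows that the answer is negative, in the sense that polylogarithmic bounds would imply P = NC. Our results are the following.

- Linear feasibility is P-hard even when every negative instance violates its constraints by an inverse polynomial amount (Theorem 3.1).
- For $0\le\kappa\le n$ and fixed $0<\delta<1/2$, an update from a point on the central path is in NC for the first of the values
$$\theta=\frac1{4\sqrt{(1+\kappa)n}},\qquad \theta=\frac{n^{\delta}}{\sqrt{(1+\kappa)n}},$$
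and P-hard for the second (Lemma 2.1 and Theorem 4.1). No neighborhood or search direction is assumed.
- Approximating the value of an $n\times n$ matrix game, or of a packing problem, to accuracy $n^{-\delta}$ is P-hard (Section 5).

The closest earlier work is on refereed games, by Feige and Kilian [6], and on no-signaling proofs, by Kalai, Raz and Rothblum [10]. The latter was applied to LO by Kalai, Raz and Regev [9]. These works use low-degree polynomials, and for problems in P they lead to linear programs of quasi-polynomial size. We take from [10] the idea of carrying the correctness of an encoded computation from one time step to the next with only an additive loss. Our new ingredient is a fingerprint whose seed, value and local verification all take $O(\log n)$ bits. It makes the program polynomial in size. To our knowledge, P-completeness at inverse polynomial accuracy was not known before.

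Section 2 defines the update problem and the class of algorithms. Section 3 constructs a linear system that evaluates a circuit robustly. Section 4 turns this system into an HLCP and derives the complexity results. Section 5 treats games and packing problems, and Section 6 concludes.

We write $e$ for a vector of ones, $e_j$ for a unit vector and $\|\cdot\|$ for the Euclidean norm. The symbol $\mathrm{Bin}(J,p)$ denotes a binomial random variable. All input data are rational.

## 2. Preliminaries

### 2.1. Central path and barrier updates for $\mathscr P_*(\kappa)$-HLCP

The $\mu$-center of (1.1) is the positive feasible pair with $z_iw_i=\mu$ for all $i$. We call an instance *centered* if $q=(N-M)e$. Then $z=w=e$ is the $1$-center, and its gap is $n$.

Throughout, $\kappa=\kappa(n)$ is a fixed integer-valued function with $0\le\kappa\le n$, computable from $n$ in space $O(\log n)$. Examples are $0$, $\lfloor\sqrt n\rfloor$ and $n$.

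**Definition 2.1.** Let $\theta=\theta(n)\in(0,1)$. The problem $\mathrm{UPDATE}(\kappa,\theta)$ is to find, for a centered $\mathscr P_*(\kappa)$-HLCP of order $n$, rational vectors $z,w$ with

$$z,w\ge0,\qquad \|-Mz+Nw-q\|_\infty\le\frac1n,\qquad z^Tw\le(1-\theta)n. \tag{2.1}$$

The output need not be close to the central path. The tolerance $1/n$ lets our hardness results cover rounded and infeasible iterates.

### 2.2. The progress of one Newton step

The class NC consists of the functions computed by logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth. It is closed under composition. It contains rational arithmetic, sorting and the solution of nonsingular linear systems [3, 7].

**Lemma 2.1**
For $\theta=1/(4\sqrt{(1+\kappa)n})$, one damped Newton step solves $\mathrm{UPDATE}(\kappa,\theta)$. Hence this problem is solvable in NC.

*Proof*
We use the standard estimates of [11]. Consider the system

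$$-M\Delta z+N\Delta w=0,\qquad \Delta z+\Delta w=-e .$$

It is nonsingular, because (1.2) applied to a pair $(d,-d)$ forces $d=0$. Each product $\Delta z_i\Delta w_i$ is at most $1/4$, so (1.2) gives $-\kappa n\le\Delta z^T\Delta w\le n/4$. Therefore

$$\|\Delta z\|^2+\|\Delta w\|^2=n-2\Delta z^T\Delta w\le(1+2\kappa)n .$$

Take $\alpha=1/\lceil\sqrt{(1+2\kappa)n}\,\rceil$. The pair $(e+\alpha\Delta z,e+\alpha\Delta w)$ is feasible, and its gap is at most

$$n\left(1-\alpha+\frac{\alpha^2}4\right)\le n\left(1-\frac{3\alpha}4\right).$$

Since $1/\alpha\le3\sqrt{(1+\kappa)n}$, the result follows. □

### 2.3. The generic parallel algorithm for $\mathscr P_*(\kappa)$-HLCP

> **Input**
> The data $X=(M,N,q)$.
> **Begin**
> $\sigma:=\mathrm{Start}(X)$;
> **While** not $\mathrm{Stop}(X,\sigma)$ **do** $\sigma:=\mathrm{Step}(X,\sigma)$;
> $(z,w):=\mathrm{Out}(X,\sigma)$;
> **End**

We call this a *parallel algorithm* if the four maps are in NC and the length of the state $\sigma$ is bounded by a fixed polynomial in the length of $X$.

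An inner iteration of a kernel method evaluates $\psi$ and $\psi'$ at $n$ points, solves a linear system and selects a step size. When carried out with polynomially many bits, it fits this scheme, provided that $\psi$, $\psi'$ and the step rule can be evaluated to that precision in NC. One iteration may also contain polylogarithmically many successive correctors, weight changes or line-search trials, each computed in NC.

A *circuit* $C$ is a list of $S\ge2$ gates. Each gate is a constant or a Boolean function of at most two earlier gates. The *value* of $C$ is the value of its last gate. Computing this value is P-complete [12].

We call a search problem *P-hard* if one NC map sends circuits to instances, and another recovers the value of the circuit from the circuit and any valid answer. If a P-hard problem is solvable in NC, then P = NC.

## 3. Properties of the new linear system

We attach short fingerprints to every stage of the evaluation of a circuit. The unknowns of our system describe distributions on small sets of bits, in the manner of Sherali and Adams [22]. We will show that the probability of a wrong fingerprint grows only additively from one stage to the next.

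Fix a circuit $C$ with $S$ gates, and put

$$J=72\lceil\log_2(2S+2)\rceil,\qquad F=\frac{5J}{12},\qquad k=20J,\qquad \eta=\frac1{2S+2}.$$

By Hoeffding's inequality [8], a deviation of $\mathrm{Bin}(J,p)$ from its mean by at least $J/12$ in a given direction has probability at most $\exp(-J/72)$. Hence

$$\Pr[\mathrm{Bin}(J,\tfrac12)\le F]\le\eta,\qquad \Pr[\mathrm{Bin}(J,\tfrac13)\ge F]\le\eta. \tag{3.1}$$

### 3.1. The fingerprint

Take wires $1,\dots,S$, each with *score* $0$, and perform $J$ rounds. In each round, the wires of each score are listed in increasing order and paired consecutively. At most one wire of each score is left idle. The second wire of every pair then has its score increased by one. This schedule depends only on $S$.

Let $W$ be the set of wires whose final score is at most $F$. The following count resembles those used for liar games [23].

**Lemma 3.1**
We have $|W|\le F+1$.

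*Proof*
Let $c_j(f)$ be the number of wires of score at most $f$ after $j$ rounds, with $c_j(-1)=0$. For $f\ge0$,

$$c_{j+1}(f)=c_j(f)-\left\lfloor\frac{c_j(f)-c_j(f-1)}2\right\rfloor\le\frac{c_j(f)+c_j(f-1)+1}2 .$$

Induction on $j$ gives

$$c_j(f)\le f+1+S\Pr[\mathrm{Bin}(j,\tfrac12)\le f],\qquad f\ge-1 .$$

By (3.1), $|W|=c_J(F)\le F+1+S\eta<F+2$. □

Now let every wire carry a bit. Define three linear forms, indexed by $r\in\mathbb Z_3$:

$$\ell_0(b,b')=b,\qquad \ell_1(b,b')=b',\qquad \ell_2(b,b')=b\oplus b'.$$

A round *with digit $r$* replaces the bits $(b,b')$ of every pair by $(\ell_r(b,b'),\ell_{r+1}(b,b'))$. Idle wires keep their bits. All pairs in a round use the same digit. A *seed* is a word of $J$ digits, and the *fingerprint* is the final content of the wires in $W$.

**Lemma 3.2**
Two different contents of a pair remain different after a round. They agree afterwards on the first wire for exactly one of the three digits.

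*Proof*
Exactly one of $\ell_0,\ell_1,\ell_2$ vanishes on a given nonzero vector of $\mathbb F_2^2$. Apply this to the difference of the two contents. □

### 3.2. Views and local distributions

We form a network with *nodes* $(t,\rho,i)$. Here $0\le t\le S$ is the *layer*, $\rho$ is a word of at most $J$ digits, and $1\le i\le S$. Each node has at most two *parents*, and a *rule* that computes its bit from theirs.

- The node $(0,\emptyset,i)$ has no parents, and its rule is the constant $0$.
- For $t\ge1$, the node $(t,\emptyset,i)$ applies gate $i$ to the nodes $(t-1,\emptyset,i')$, where $i'$ runs over the inputs of that gate.
- The nodes $(t,\rho r,\cdot)$ are obtained from the nodes $(t,\rho,\cdot)$ by round $|\rho|+1$ with digit $r$. The parents are the two nodes of the pair, or the single node of an idle wire.

Exactly one assignment obeys all the rules. We call its bits *true*, and we call the opposite bits *wrong*. By induction, the true bit of $(t,\emptyset,i)$ is the value of gate $i$ whenever $t\ge i$. Thus the true bit of $o=(S,\emptyset,S)$ is the value of $C$.

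The *checkpoints* are the set $\{o\}$ and the sets

$$H(t,\rho)=\{(t,\rho,i):i\in W\},\qquad 0\le t\le S,\quad |\rho|=J .$$

The *neighbors* of $(t,\rho,i)$ are its parents and, when $|\rho|<J$, the nodes

$$(t,\rho,i'),\qquad (t,\rho r,i),\qquad (t,\rho r,i'),\qquad r\in\mathbb Z_3 .$$

Here $i'$ is the partner of $i$ in round $|\rho|+1$, and the nodes involving $i'$ are omitted if $i$ is idle. A node has at most nine neighbors. A *walk* is a sequence of at most $2J+2$ nodes, each a neighbor of the preceding one.

**Definition 3.1.** A *view* is any subset of $U\cup U'\cup V$, where $U,U'$ are checkpoints and $V$ is the set of all neighbors of the nodes of one walk. A *pattern* $a$ is an assignment of bits to a view $\operatorname{dom}a$. A pattern is *forbidden* in either of the following cases:

- its domain contains a node and all the parents of that node, and it breaks the rule of that node;
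- it gives $o$ the bit $0$.

**Lemma 3.3**
Every view has at most $k$ nodes. There are $S^{O(1)}$ patterns, and they can be listed in NC with the forbidden ones marked.

*Proof*
By Lemma 3.1, a view has at most $2(F+1)+9(2J+2)\le20J$ nodes.

A node or a checkpoint is described by $O(J)$ bits. So is a walk, through its first node and one of at most nine choices for each move. A subset and its bits take $O(k)$ more bits. Hence a pattern has a description of length $O(\log S)$.

The schedule is computed in $J$ rounds of sorting. All descriptions are then decoded in parallel, each by $O(J)$ table lookups, and duplicates are removed by sorting. Whether a pattern is forbidden is checked directly. □

Suppose that $u\notin\operatorname{dom}a$ and that $\operatorname{dom}a\cup\{u\}$ is a view. We then write $a^{u,0}$ and $a^{u,1}$ for the two extensions of $a$ to $u$.

**Definition 3.2.** A *local distribution* is a nonnegative function $\pi$ on patterns such that $\pi(\emptyset)=1$ and

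$$\pi(a)=\pi(a^{u,0})+\pi(a^{u,1}) \tag{3.2}$$

for all such $a,u$. For a view $U$ with true pattern $b$, we put $\operatorname{err}(U)=1-\pi(b)$.

A local distribution need not come from a distribution on all the nodes. It can nevertheless answer a short adaptive sequence of queries.

A *probe* is a decision tree whose queried nodes form a view along every branch. A node is never queried twice on a branch: its earlier answer is reused. To *run* a probe, we answer the query $u$, after seeing the pattern $a$, by the bit $b$ with probability $\pi(a^{u,b})/\pi(a)$. A leaf with pattern $a$ is then reached with probability $\pi(a)$.

**Lemma 3.4**
Let $U$ be a view. Suppose that $\operatorname{dom}a\cup U$ is a view for every leaf $a$ of a probe. Then the probe sees a wrong bit in $U$ with probability at most $\operatorname{err}(U)$.

*Proof*
Let $b$ be the true pattern on $U$. For a vertex of the tree with pattern $a$, put $Q(a)=\pi(a\cup b)$ if $a$ and $b$ are compatible, and $Q(a)=0$ otherwise.

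If this vertex queries $u$, then $Q(a)=Q(a^{u,0})+Q(a^{u,1})$. For $u\notin U$, this follows from (3.2). For $u\in U$, one child is incompatible with $b$, and the other has the same value of $Q$ as $a$.

Hence the values of $Q$ at the leaves sum to $\pi(b)=1-\operatorname{err}(U)$. Also $Q(a)\le\pi(a)$, by (3.2) and nonnegativity. The leaves compatible with $b$ therefore have total probability at least $1-\operatorname{err}(U)$. □

Let $E_t$ be the average of $\operatorname{err}(H(t,\rho))$ over all seeds $\rho$, and put $E_{-1}=0$. The next lemma is the main estimate. Its point is that the coefficient of $E_{t-1}$ is exactly one.

**Lemma 3.5**
Suppose that $\pi(a)\le\zeta$ for every forbidden pattern $a$. Then every checkpoint $U$ in layer $t$ satisfies

$$\operatorname{err}(U)\le E_{t-1}+\eta+2^k\zeta. \tag{3.3}$$

*Proof*
For each seed $\rho=r_1\cdots r_J$, we define a probe that keeps a token on a node with a wrong answer. Write $\rho_j=r_1\cdots r_j$.

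*Stage 1.* Query all nodes of $U$, and stop if all the answers are true. Otherwise, which happens with probability $\operatorname{err}(U)$, place the token on the first wrong node. From then on, the probe *aborts* as soon as the pattern it has seen is forbidden.

*Stage 2.* Query the parents of the token's node. Unless the probe aborts, this node obeys its rule, so one of its parents is wrong. Move the token to the first such parent. Repeat until the token reaches a node $(t-1,\emptyset,i)$. This takes at most $J+1$ moves. If $t=0$, the probe must abort in this stage, since a wrong node without parents breaks its rule.

*Stage 3.* For $j=1,\dots,J$, the token is on a wrong node $(t-1,\rho_{j-1},i)$, and there are two cases.

- If $i$ is idle in round $j$, query $(t-1,\rho_j,i)$ and move there. This node is wrong unless the probe aborts.
- If $i$ has a partner $i'$, first query $(t-1,\rho_{j-1},i')$. Then read $r_j$, and query $(t-1,\rho_j,i)$ and $(t-1,\rho_j,i')$. Unless the probe aborts, one of these two nodes is wrong, by Lemma 3.2. Move to the node on the first wire of the pair if it is wrong, and to the node on the second wire otherwise.

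The token follows a walk. Every query lies in $U$ or is a neighbor of a node of this walk. Thus the queries on any branch, together with any one further checkpoint, form a view.

Now choose $\rho$ uniformly at random and run its probe. If the token is placed, one of three events occurs.

(a) *The probe aborts.* For each $\rho$, the tree has depth at most $k$, and so it has at most $2^k$ leaves. Each aborting leaf is forbidden. This event has probability at most $2^k\zeta$, which proves (3.3) for $t=0$.

(b) *Stage 3 ends with the token outside $H(t-1,\rho)$.* Partners have equal scores, so the score of the token's wire rises only when the token ends a round on the second wire of a pair. This requires $\ell_{r_j}$ to take the same value on the observed content of the pair and on its true content.

These two contents are different, and both are fixed before $r_j$ is read. No earlier query or answer depends on $r_j$. By Lemma 3.2, the score therefore rises in round $j$ with conditional probability at most $1/3$, given the past. The number of rises is stochastically dominated by $\mathrm{Bin}(J,\frac13)$. In event (b) it exceeds $F$, so this event has probability at most $\eta$ by (3.1).

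(c) *Stage 3 ends with the token inside $H(t-1,\rho)$.* The probe has then seen a wrong bit in this checkpoint. For each fixed $\rho$, Lemma 3.4 bounds the probability by $\operatorname{err}(H(t-1,\rho))$. Averaging over $\rho$ gives $E_{t-1}$.

Adding the three bounds proves (3.3). □

### 3.3. The linear system

**Theorem 3.1**
From a circuit $C$ with $S$ gates, one can compute in NC a matrix $A\in\{-1,0,1\}^{l\times m}$ and a positive integer $R$, with $l,m,R\le S^{O(1)}$, that have the following properties.

(i) If $C$ has value $1$, there is $\xi^*\in\{0,1\}^m$ with $A\xi^*=0$ and $\xi_1^*=1$.

(ii) If $C$ has value $0$, every $\xi\in\mathbb R^m$ with $\xi\ge-e$ and $\|A\xi\|_\infty\le1$ satisfies $\xi_1\le R$.

*Proof*
Take one unknown $\xi_a$ for each pattern, with $\xi_1=\xi_\emptyset$. The rows of $A$ are the linear forms

$$\xi_a-\xi_{a^{u,0}}-\xi_{a^{u,1}}\quad\text{for }a,u\text{ as in (3.2)},\qquad\qquad \xi_a\quad\text{for forbidden }a .$$

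Put $R=4(S+2)8^k$. The size and computability claims follow from Lemma 3.3 and $k=O(\log S)$.

For (i), let $\xi_a^*=1$ if all bits of $a$ are true, and $\xi^*_a=0$ otherwise. No true pattern is forbidden, so $A\xi^*=0$.

For (ii), we may assume $\xi_1>0$. We repair the equations and then mix with the uniform distribution, a smoothing step of the kind used in [20].

For a view $V$, let $\mathbf 1_V$ be the pattern of all ones on $V$. If $a$ has ones on $X$ and zeros on $Y$, define

$$\xi'_a=\sum_{Z\subseteq Y}(-1)^{|Z|}\,\xi_{\mathbf 1_{X\cup Z}} .$$

Then $\xi'_\emptyset=\xi_1$, and $\xi'$ satisfies the equations (3.2) exactly. The difference $d=\xi'-\xi$ vanishes on patterns without zeros, and

$$|d_{a^{u,0}}|\le|d_a|+|d_{a^{u,1}}|+1 .$$

Induction on the number of zeros gives $|d_a|\le2^{|Y|}-1$. Hence $\xi'_a\ge-2^k$ for every $a$, and $\xi'_a\le2^k$ for every forbidden $a$. It follows that

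$$\pi(a)=\frac{\xi'_a+2^{2k-|\operatorname{dom}a|}}{\xi_1+4^k}$$

is a local distribution, and that $\pi(a)\le\zeta:=2\cdot4^k/\xi_1$ on forbidden patterns.

Averaging (3.3) over the checkpoints $H(t,\rho)$ gives $E_t\le(t+1)(\eta+2^k\zeta)$. Since $C$ has value $0$, the true pattern on $\{o\}$ is forbidden. Applying (3.3) to $\{o\}$, we obtain

$$1-\zeta\le\operatorname{err}(\{o\})\le(S+1)(\eta+2^k\zeta)=\frac12+(S+1)2^k\zeta .$$

Thus $\frac12\le(S+2)2^k\zeta$, which is the inequality $\xi_1\le R$. □

## 4. Analysis of the barrier update for $\mathscr P_*(\kappa)$-HLCP

We now build a centered instance in which the value of $C$ decides whether progress is blocked on the primal side or on the dual side. As in [4], we use many copies of a constraint. Their scale is chosen to balance the two sides.

Fix $0<\delta<1/2$. Take $A$ and $R$ from Theorem 3.1, and put

$$h=m+2l,\qquad D=2R+16h,\qquad n=(5D)^{\lceil1/\delta\rceil},\qquad n'=n-h,$$

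$$K=1+4\kappa(n),\qquad G=\lceil\sqrt{Kn}\,\rceil,\qquad \beta=\frac DG .$$

Since $n^\delta\ge5D$ and $K\le5n$, we have

$$n'\ge\frac n2,\qquad G^2\le4Kn,\qquad G\le3n,\qquad 5\beta\le\frac{n^\delta}{\sqrt{(1+\kappa)n}}<1. \tag{4.1}$$

Define

$$B=\begin{pmatrix}A\\-A\\-\frac1G\,e\,e_1^T\end{pmatrix},\qquad \Lambda=\begin{pmatrix}I_{2l}&0\\0&KI_{n'}\end{pmatrix},$$

where the last block of $B$ has $n'$ rows. Our instance is

$$M=\begin{pmatrix}0&-B^T\Lambda\\B&0\end{pmatrix},\qquad N=I,\qquad q=e-Me. \tag{4.2}$$

**Lemma 4.1**
The instance (4.2) is a centered $\mathscr P_*(\kappa)$-HLCP of order $n=S^{O(1)}$. Its entries have $O(\log n)$ bits, and it is computable from $C$ in NC. For $\kappa=0$, it is the optimality system of a primal-dual pair of linear programs.

*Proof*
Let $\lambda$ be the diagonal of $\operatorname{diag}(I_m,\Lambda)$. The matrix $\operatorname{diag}(\lambda)M$ is skew-symmetric, so $w=Mz$ implies $\sum_i\lambda_iz_iw_i=0$. Since $1\le\lambda_i\le K$,

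$$K\sum_{z_iw_i>0}z_iw_i+\sum_{z_iw_i<0}z_iw_i\ \ge\ \sum_i\lambda_iz_iw_i=0 .$$

This is (1.2). For $\kappa=0$ we have $\Lambda=I$, which gives the usual LO system with constraint matrix $B$. The remaining claims follow from the definitions and Theorem 3.1. □

**Lemma 4.2**
Let $z,w\ge0$ satisfy $\|w-Mz-q\|_\infty\le1/n$, and let $\bar y$ be the mean of the last $n'$ entries of $z$.

(i) If $C$ has value $0$, then $z_1\le D+1$.

(ii) If $C$ has value $1$, then $\bar y\ge1-\beta$.

(iii) If $z_1\le D+1$ and $\bar y\ge1-\beta$, then $z^Tw\ge(1-4\beta)n$.

*Proof*
Write $z=(e+\xi,y)$ with $\xi\in\mathbb R^m$. Then $\xi\ge-e$, and

$$Mz+q=\begin{pmatrix}e-B^T\Lambda(y-e)\\ e+B\xi\end{pmatrix}\ge w-\frac1ne\ge-e. \tag{4.3}$$

For (i), the second block of (4.3) gives $\|A\xi\|_\infty\le2$. Theorem 3.1(ii), applied to $\xi/2$, yields $\xi_1\le2R\le D$.

For (ii), take $\xi^*$ from Theorem 3.1(i). Then $B\xi^*=(0,0,-e/G)$. Multiplying the first block of (4.3) by $\xi^*$ gives

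$$2m+\frac{Kn'}G(\bar y-1)\ge0 .$$

By (4.1),

$$1-\bar y\le\frac{2mG}{Kn'}\le\frac{4mG}{Kn}\le\frac{16m}G\le\beta .$$

For (iii), note that $1/n\le h/n\le3h/G\le\beta$. Thus $n'\ge(1-\beta)n$. Each of the last $n'$ entries of $w$ is at least

$$1-\frac{\xi_1}G-\frac1n\ge1-2\beta>0 .$$

The first $h$ products $z_iw_i$ are nonnegative, so

$$z^Tw\ge n'\bar y(1-2\beta)\ge n(1-\beta)^2(1-2\beta)\ge(1-4\beta)n .\qquad\square$$

**Theorem 4.1**
Let $\kappa=\kappa(n)\le n$ be as in Section 2.1, and fix $0<\delta<1/2$. Then $\mathrm{UPDATE}(\kappa,\theta)$ is P-hard for

$$\theta=\frac{n^\delta}{\sqrt{(1+\kappa)n}} .$$

It is also P-hard for every constant $\theta\in(0,1)$. Both statements hold for instances with $N=I$ and entries of $O(\log n)$ bits. When $\kappa=0$, they hold for LO.

*Proof*
Let $(z,w)$ satisfy (2.1) for the instance (4.2). By (4.1), $z^Tw\le(1-5\beta)n$. Hence the two hypotheses of Lemma 4.2(iii) cannot both hold.

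If $C$ has value $1$, the second hypothesis holds by Lemma 4.2(ii), and so $z_1>D+1$. If $C$ has value $0$, then $z_1\le D+1$ by Lemma 4.2(i). Therefore

$$C\text{ has value }1\iff z_1>D+1 .$$

This comparison is in NC, which proves the first statement.

A constant $\theta$ exceeds $n^{\delta-1/2}$ for all sufficiently large $S$, and small circuits can be padded with unused gates. An answer for a larger $\theta$ is also an answer for a smaller one, so the second statement follows. □

**Corollary 4.1**
There is an absolute constant $c$ such that the following hold for every parallel algorithm.

(i) If it solves one of the problems in Theorem 4.1 within $(\log n)^{O(1)}$ iterations, then P = NC.

(ii) Suppose that it solves $\mathrm{UPDATE}(0,\frac12)$ within $n^\gamma(\log n)^{O(1)}$ iterations, where $\gamma\ge0$ is rational. Then all circuits with $S$ gates can be evaluated by uniform circuits of polynomial size and depth $S^{c\gamma}(\log S)^{O(1)}$.

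*Proof*
Compose the construction of (4.2), the stated number of iterations and the test $z_1>D+1$. The state is left unchanged once Stop holds. Each iteration has polynomial size and polylogarithmic depth, which proves (i).

For (ii), take $\delta=1/4$. Then $n^{\delta-1/2}\le1/2$, and $n=(5D)^4\le S^c$ for an absolute constant $c$. The same composition has the stated depth. □

In particular, suppose that a parallel algorithm brings the gap and the residual of every centered LO instance below $\varepsilon$ in $(\log\frac n\varepsilon)^{O(1)}$ iterations. Taking $\varepsilon=1/n$ gives P = NC. Similarly, a bound $n^{o(1)}\log\frac n\varepsilon$ would give every problem in P uniform circuits of polynomial size whose depth is an arbitrarily small power of the input length.

Table 1 collects the results.

| Update | Fraction $\theta$ of the gap removed | Complexity |
|---|---|---|
| One damped Newton step | $1/(4\sqrt{(1+\kappa)n})$ | in NC |
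| Longer by a power of $n$ | $n^\delta/\sqrt{(1+\kappa)n}$, with $0<\delta<\frac12$ fixed | P-hard |
| Large update | any constant in $(0,1)$ | P-hard |

Table 1. Complexity of one update from a center, for $0\le\kappa\le n$.

## 5. Results for matrix games and packing problems

For a matrix $\Gamma$, let

$$\operatorname{val}(\Gamma)=\min_{\xi\ge0,\ e^T\xi=1}\ \max_i\,(\Gamma\xi)_i .$$

Luby and Nisan [15] approximate packing problems to relative accuracy $\varepsilon$ in parallel time polynomial in $\log n$ and $1/\varepsilon$. This also approximates the values of games with bounded entries. We show that, with polynomially many processors, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = NC.

**Theorem 5.1**
Fix $\delta>0$. For $\Gamma\in\{-1,0,1\}^{n\times n}$, it is P-complete under NC reductions to distinguish $\operatorname{val}(\Gamma)=0$ from $\operatorname{val}(\Gamma)\ge n^{-\delta}$.

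*Proof*
The problem is in P, since the value is the optimum of a linear program.

For hardness, let the rows of $\Gamma$ be the rows of $A$ and $-A$, together with $e_j^T-e_1^T$ for $1\le j\le m$. One row is zero, so $\operatorname{val}(\Gamma)\ge0$.

If $C$ has value $1$, the vector $\xi^*/e^T\xi^*$ shows that $\operatorname{val}(\Gamma)=0$.

If $C$ has value $0$, let $\xi$ be optimal and take any $v>\operatorname{val}(\Gamma)$. Theorem 3.1(ii), applied to $\xi/v$, gives $\xi_1\le Rv$. The last $m$ rows give $\xi_j\le\xi_1+v\le(R+1)v$. Summing over $j$ and letting $v$ decrease to $\operatorname{val}(\Gamma)$, we get

$$\operatorname{val}(\Gamma)\ge\frac1{m(R+1)} .$$

Finally, repeat rows and columns until the matrix is square of some polynomial order $n\ge(m(R+1))^{1/\delta}$. This does not change the value. □

**Corollary 5.1**
Fix $\delta>0$. For $Q\in\{1,2,3\}^{n\times n}$, it is P-hard to approximate

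$$\max\{e^Tx:\ Qx\le e,\ x\ge0\}$$

within a factor $1+n^{-\delta}$.

*Proof*
Take $\Gamma$ from Theorem 5.1 with exponent $\delta/2$, and put $Q=\Gamma+2ee^T$. The optimum is $1/(2+\operatorname{val}(\Gamma))$. Its values in the two cases differ by a factor of at least $1+\frac12n^{-\delta/2}$. This exceeds $(1+n^{-\delta})^2$ for large $n$. □

## 6. Conclusions and questions for further research

We have shown that one large barrier update is as hard as evaluating an arbitrary circuit, even for LO with small entries and an exactly centered start. For $0\le\kappa\le n$, and unless P = NC, no iteration computable in NC can improve the guaranteed progress of the damped Newton step by a power of $n$.

The exponent $1/2$ is sharp for the progress guaranteed from a given center in polylogarithmically many iterations. We have not proved it for the total iteration count. For that count, Corollary 4.1 excludes polylogarithmic bounds if P ≠ NC. It excludes some small power of $n$ if evaluating circuits in polynomial size requires depth $S^{\Omega(1)}$. The instances (4.2) cannot give the exponent $1/2$ for small $\delta$, because they have low rank and methods such as that of Lee and Sidford [13] exploit this.

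It remains open whether a computation of $T$ sequential steps can be encoded, at inverse polynomial accuracy, with only $T^{2+o(1)}$ inequalities. Such an encoding would give evidence that $\sqrt n$ is optimal for the total count as well. A second question is to find the threshold for $\kappa>n$.
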